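# Log-Concave Tails for NORTA Sums with Log-Concave Marginals and Path-Product Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naïve rejection sampling of a NORTA (Gaussian copula) vector $\mathbf X$ on a half-space $\{c^tx\ge v\}$, $c\ge0$, accepts with probability $P(v)=\Pr\{c^t\mathbf X\ge v\}$. We ask whether $P$ inherits log-concavity from the marginal densities, as it does under independence. The joint density need not be log-concave, so Prékopa's theorem does not apply. We prove that both tails of $c^t\mathbf X$ are nevertheless log-concave, in every dimension and for all log-concave marginals, when the underlying normal correlations are nonnegative and satisfy $\rho_{ik}\ge\rho_{ij}\rho_{jk}$. In two dimensions this condition is just $\rho_{12}\ge0$, and every negative correlation admits a counterexample. For arbitrary nonnegative correlations, we prove that the density of $c^t\mathbf X$ is log-concave when the marginals are smooth, log-concave, and obey a curvature bound that admits the normal and logistic laws. Under either set of assumptions, rejection from a suitable exponential tilt accepts with probability at least $1/(e\ln(1/P(v)))$ whenever $0<P(v)\le1/e$.

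*Key words:* simulation; Gaussian copula; log-concavity; increasing failure rate; rejection sampling

## 1. Introduction and Motivation

Ghosh and Pasupathy (2012) study how to sample a NORTA vector inside a rare half-space. They judge a sampler by how its acceptance probability decays as the half-space recedes. Their rates are asymptotic, as are the efficiency guarantees of Nagaraj et al. (2016) for estimation in the tails of Gaussian copulas. We ask about the shape of the acceptance curve at finite thresholds. Is each further step into the tail at least as costly as the one before? Equivalently, is the naïve acceptance probability log-concave in the rarity parameter?

For independent components the answer is classical. Convolution preserves log-concave densities (Ibragimov 1956). It also preserves log-concave survival functions, that is, the increasing failure rate (IFR) property (Barlow et al. 1963). For dependent components, the standard tool is the theorem of Prékopa (1973) that marginals of a log-concave function are log-concave. A NORTA model specifies the marginals separately from the dependence, and joint log-concavity fails already for two positively correlated exponentials.

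The closest earlier work is Navarro and Pellerey (2022). They give copula-based conditions under which the two closure properties survive dependence, together with counterexamples. Johnson and Goldschmidt (2006) give a sufficient condition for dependent discrete variables. Laws with two log-concave tails are called bi-log-concave (Dümbgen et al. 2017), and Saumard (2019) studies their independent sums. We know of no earlier closure theorem for nondegenerate, dependent Gaussian copulas that allows arbitrary log-concave marginals, even in two dimensions.

### 1.1. Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $H=\phi/\bar\Phi$. The vector $\mathbf N$ is standard normal in $\mathbb R^q$, with density $\phi_q$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $D\zeta$ is the Jacobian matrix of a vector field $\zeta$. Log-concave functions may vanish. A marginal is *log-concave* if it has a log-concave density. It is *smooth* if its density is positive and $C^\infty$ on an open interval of probability one.

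### 1.2. Problem Statement and Preliminaries

Let $\mathbf Z=(Z_1,\dots,Z_q)$ be jointly normal with standard marginals and correlation matrix $(\rho_{ij})$, possibly singular. The NORTA vector (Cario and Nelson 1997) with marginals $F_1,\dots,F_q$ is

$$X_i=\Psi_i(Z_i),\qquad \Psi_i=F_i^{-1}\circ\Phi .$$

For a nonzero vector $c\ge0$, put

$$S=c^t\mathbf X,\qquad P(v)=\Pr\{S\ge v\}.$$

Negative coefficients can be handled by reflecting the corresponding components, which changes the signs of their correlations. Translating the half-space by $\lambda d$ gives the naïve acceptance probability $P(v+\lambda c^td)$. Our question is therefore whether $P$ is log-concave when the marginals are. Three examples show what stands in the way.

**PROPOSITION 1.** *Let $X_1$ and $X_2$ be exponential with mean one. None of the following functions of $v$ is log-concave.*

(i) *$\Pr\{X_1+\varepsilon X_2\ge v\}$, when the pair is NORTA with $\rho_{12}<0$ and $\varepsilon>0$ is sufficiently small.*

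(ii) *$\Pr\{X_1\ge v,\ X_2\ge v\}$, when the pair is NORTA with $0<\rho_{12}<1$.*

(iii) *$\Pr\{X_1+X_2\ge v\}$, when the variables are equal with probability $\alpha\in(0,1)$ and independent otherwise.*

PROOF. Here $\Psi=-\ln\bar\Phi$. For (i), call the function $P_\varepsilon$ and fix $v>0$. Then

$$P_\varepsilon(v)-e^{-v}=\int_0^v e^{-x}\Pr\{X_2\ge (v-x)/\varepsilon\mid X_1=x\}\,dx .$$

The range $x\le v/2$ contributes at most $\Pr\{X_2\ge v/(2\varepsilon)\}=o(\varepsilon)$. On the remaining range, substitute $x=v-\varepsilon r$. Since $\rho_{12}<0$, the conditional probability is dominated by the integrable function $r\mapsto\Pr\{X_2\ge r\mid X_1=v/2\}$. Dominated convergence gives

$$\varepsilon^{-1}\big(v+\ln P_\varepsilon(v)\big)\to M(v):=\mathrm E[X_2\mid X_1=v].$$

The function $M$ is positive and strictly decreasing on $(0,\infty)$, so it violates concavity at some three points. For small $\varepsilon$, so does $\ln P_\varepsilon$.

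For (ii), call the function $Q$ and let $z=\Psi^{-1}(v)$. As $v\downarrow0$,

$$\Pr\{X_1<v,\ X_2<v\}\le\Phi\big(z\sqrt{2/(1+\rho_{12})}\big)=o(\Phi(z))=o(v).$$

Hence $Q(v)=1-2v+o(v)$, and log-concavity would force $Q(v)\le e^{-2v}$ for $v>0$. But bivariate normal orthant probabilities increase strictly with the correlation (Slepian 1962), so $Q(v)>e^{-2v}$.

For (iii), multiplying the function by $e^{v/2}$ gives $\alpha+(1-\alpha)(1+v)e^{-v/2}$ for $v\ge0$. This is strictly decreasing for $v>1$ and has a positive limit, which is impossible for a log-concave function. □

Part (i) rules out negative correlations. Part (ii) shows that a positive answer cannot extend to two constraints. With Prékopa's theorem, it also shows that the joint density is not log-concave. Part (iii) shows that positive dependence alone is not enough.

Passing to the normal space does not restore convexity. For exponential marginals, the image of the half-space has a concave boundary (Ghosh and Pasupathy 2012, Proposition 6), so the convex set is the *rejected* region. For uniform marginals, $\Psi_i=\Phi$ is neither convex nor concave.

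### 1.3. Contributions

1. We prove that $S$ is bi-log-concave for all log-concave marginals when the normal correlations are nonnegative and satisfy $\rho_{ik}\ge\rho_{ij}\rho_{jk}$ (Theorem 1). In two dimensions this settles the question: the conclusion holds for all such marginals and all $c\ge0$ if and only if $\rho_{12}\ge0$.
2. For arbitrary nonnegative correlations, we prove that $S$ has a log-concave density when the marginals are smooth and log-concave and satisfy a bound on $\Psi_i''/\Psi_i'$ (Theorem 2).
3. Under either set of assumptions, we obtain dimension-free bounds for rejection sampling that hold at finite thresholds (§5).

## 2. An Overview of the Argument

Discard the components with $c_i=0$ and absorb the remaining coefficients into the $\Psi_i$. This preserves all of our hypotheses. Choose unit vectors $s_1,\dots,s_q\in\mathbb R^q$ with $s_i^ts_j=\rho_{ij}$, and take $Z_i=s_i^t\mathbf N$. We regard $S$ as the function

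$$S(y)=\sum_i\Psi_i(z_i),\qquad z_i=s_i^ty,\quad y\in\mathbb R^q .$$

From now on $\rho_{ij}\ge0$. For log-concave marginals, each $\Psi_i$ is continuous and strictly increasing. Thus $S$ increases strictly along every line parallel to $s_1$, and $S(\mathbf N)$ has no atoms.

For smooth marginals, define

$$\psi_i=\Psi_i'>0,\qquad \nu_i=\psi_i'/\psi_i .$$

These functions are evaluated at $z_i$ unless another argument is shown. For a vector field $\zeta$, write $\zeta_i=s_i^t\zeta$. Then

$$m_i:=s_i^t\nabla S=\sum_j\rho_{ij}\psi_j>0,\qquad \zeta^t(\nabla^2S)\zeta=\sum_i\psi_i\nu_i\zeta_i^2 . \tag{1}$$

We need two facts. The first restates in normal scores the familiar criterion that a density $f$ is log-concave when $f\circ F^{-1}$ is concave (Bobkov 1996).

**PROPOSITION 2.** *A smooth marginal is log-concave if and only if*

$$\nu'(z)\ge\nu(z)^2+z\nu(z)-1\qquad\text{for all } z\in\mathbb R. \tag{2}$$

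PROOF. Taking the logarithmic derivative of $f(\Psi(z))\psi(z)=\phi(z)$ gives

$$(\ln f)'(\Psi(z))=-\frac{z+\nu(z)}{\psi(z)}. \tag{3}$$

The derivative of $(z+\nu)/\psi$ is $(1+\nu'-z\nu-\nu^2)/\psi$. □

The second fact reduces log-concavity to an inequality for vector fields. It is an instance of the $L^2$ method for variance inequalities of Brascamp–Lieb (1976) type, as used by Cordero-Erausquin et al. (2004). We give the proof because our measures need not be log-concave.

**PROPOSITION 3.** *Let $S$ be $C^\infty$. Let $w=e^{-W}$ be bounded, where $W:\mathbb R\to\mathbb R$ is $C^\infty$ and convex with $W'$ and $W''$ bounded. Put $G(v)=\mathrm E\,w(S(\mathbf N)-v)$. Fix $v$, and let $\mu$ be the probability measure with density proportional to $w(S-v)\phi_q$. Suppose that*

$$\mathrm E_\mu\Big[|\zeta|^2+\|D\zeta\|^2+W'(S-v)\,\zeta^t(\nabla^2S)\zeta\Big]\ge0 \tag{4}$$

*for every compactly supported $C^\infty$ vector field $\zeta$. Then $(\ln G)''(v)\le0$.*

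PROOF. We evaluate $W'$ and $W''$ at $S-v$. Differentiating under the expectation gives

$$(\ln G)''(v)=\mathrm{Var}_\mu(W')-\mathrm E_\mu W''.$$

Put $V=|y|^2/2+W(S-v)$ and $\mathcal Lu=\Delta u-\nabla V^t\nabla u$. For $u\in C_c^\infty$, integration by parts gives Bochner's identity

$$\mathrm E_\mu(\mathcal Lu)^2=\mathrm E_\mu\big[\|\nabla^2u\|^2+\nabla u^t(\nabla^2V)\nabla u\big].$$

Here $\nabla^2V=I+W'\nabla^2S+W''\nabla S\nabla S^t$. So (4), with $\zeta=\nabla u$, yields

$$\mathrm E_\mu(\mathcal Lu)^2\ge\mathrm E_\mu\big[W''(\nabla S^t\nabla u)^2\big].$$

Let $g=W'-\mathrm E_\mu W'$. Integration by parts and the Cauchy–Schwarz inequality give

$$\mathrm E_\mu[g\,\mathcal Lu]=-\mathrm E_\mu[W''\,\nabla S^t\nabla u]\le(\mathrm E_\mu W'')^{1/2}\big(\mathrm E_\mu(\mathcal Lu)^2\big)^{1/2}. \tag{5}$$

The functions $\mathcal Lu$ are dense among the centered functions in $L^2(\mu)$. To see this, let $h\in L^2(\mu)$ be orthogonal to all of them. By elliptic regularity, $h$ is smooth and $\mathcal Lh=0$. Therefore

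$$\mathrm E_\mu|\nabla(\chi h)|^2=\mathrm E_\mu[h^2|\nabla\chi|^2]\qquad\text{for }\chi\in C_c^\infty .$$

Take $\chi(y)=\chi_0(y/R)$, with $\chi_0=1$ near the origin, and let $R\to\infty$. It follows that $h$ is constant.

We may thus let $\mathcal Lu\to g$ in (5), which gives $\mathrm E_\mu g^2\le\mathrm E_\mu W''$. □

If $W'\le0$ and $S$ is concave, (4) is immediate; this is Prékopa's case. In our setting the last term of (4) can be negative, and it must be paid for by the first two. Section 3 does this by carrying the contribution of component $i$ into the feasible set along the direction $s_i$. Section 4 does it by a single integration by parts.

## 3. Tail Probabilities Under Path-Product Correlations

We call the correlations *path-product* if

$$\rho_{ij}\ge0\quad\text{and}\quad\rho_{ik}\ge\rho_{ij}\rho_{jk}\qquad\text{for all } i,j,k. \tag{6}$$

The term comes from matrix theory (Johnson and Smith 1999). For a nonsingular matrix, (6) says that all correlations are nonnegative and remain so after conditioning on any one other coordinate. It holds in each of the following cases:

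- bivariate models with $\rho_{12}\ge0$;
- one-factor models $\rho_{ij}=a_ia_j$ for $i\ne j$, with $a_i\in[0,1]$;
- correlations $\rho_{ij}=e^{-d(i,j)}$ for a metric $d$, including first-order autoregressions with a positive coefficient;
- correlation matrices whose inverse has nonpositive off-diagonal entries, that is, totally positive (MTP₂) normal vectors (Karlin and Rinott 1983).

We begin with a weighted Bessel inequality. It is the Schur-test form of Selberg's inequality.

**PROPOSITION 4.** *Let $\rho_{ij}\ge0$ and $J\subseteq\{1,\dots,q\}$. For $i\in J$, let $a_i>0$ and*

$$0\le\beta_i\le b_i:=\frac{a_i}{\sum_{j\in J}\rho_{ij}a_j}.$$

*Then $\sum_{i\in J}\beta_i(s_i^t\xi)^2\le|\xi|^2$ for every $\xi\in\mathbb R^q$.*

PROOF. All sums are over $J$. Put $r_i=b_is_i^t\xi$ and $B=\sum_i b_i(s_i^t\xi)^2$. Since $2r_ir_j\le r_i^2a_j/a_i+r_j^2a_i/a_j$,

$$\Big|\sum_i r_is_i\Big|^2=\sum_{i,j}\rho_{ij}r_ir_j\le\sum_i r_i^2/b_i=B.$$

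Hence $0\le|\xi-\sum_i r_is_i|^2\le|\xi|^2-2B+B$. □

The next result is the main step. Boundary terms of this kind appear in Kolesnikov and Milman (2018), where convexity of the domain gives them a favorable sign. Here they can have either sign, and we bound them by an integral over the feasible set.

**PROPOSITION 5.** *Let the marginal densities be log-concave, $C^\infty$, and positive on all of $\mathbb R$, and assume (6). Then, for every $v$ and every compactly supported $C^\infty$ vector field $\zeta$,*

$$\int_{\{S=v\}}\frac{\zeta^t(\nabla^2S)\zeta}{|\nabla S|}\,\phi_q\,d\sigma\ \le\ \int_{\{S\ge v\}}\big(|\zeta|^2+\|D\zeta\|^2\big)\,\phi_q\,dy, \tag{7}$$

*where $\sigma$ is surface measure.*

PROOF. Each $\Psi_i$ maps $\mathbb R$ onto $\mathbb R$, and $m_i>0$. So every line parallel to $s_i$ crosses $\{S=v\}$ exactly once. For $y$ in $A=\{S\ge v\}$, define $t_i=t_i(y)\ge0$ by

$$S(y-t_is_i)=v .$$

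Let $\beta_i$ be the value of $\psi_i/m_i$ at this crossing point:

$$\beta_i(y)=\frac{\psi_i(z_i-t_i)}{\sum_j\rho_{ij}\,\psi_j(z_j-\rho_{ij}t_i)} .$$

It is constant along lines parallel to $s_i$. Finally, put

$$A_i=\{y\in A:\ \nu_i>0\text{ throughout }[z_i-t_i,\,z_i]\}.$$

*Step 1: a bound for one component.* We claim that

$$\int_{\{S=v\}}\frac{\psi_i\nu_i\zeta_i^2}{|\nabla S|}\,\phi_q\,d\sigma\le\int_{A_i}\beta_i\Big[\zeta_i^2+\big(s_i^t(D\zeta)s_i\big)^2\Big]\phi_q\,dy. \tag{8}$$

Write $y=\eta+zs_i$ with $\eta\perp s_i$. Then $z_i=z$ and $\phi_q(y)=\phi_{q-1}(\eta)\phi(z)$. The level set is a graph $z=a(\eta)$, on which $d\sigma/|\nabla S|=d\eta/m_i$. Put $g(z)=\zeta_i(\eta+zs_i)$, so that $g'=s_i^t(D\zeta)s_i$. The left side of (8) becomes

$$\int\beta_i\,\nu_i(a)\,g(a)^2\,\phi(a)\,\phi_{q-1}(\eta)\,d\eta .$$

Fix $\eta$. If $\nu_i(a)\le0$, the integrand is nonpositive and the line misses $A_i$. Otherwise the line meets $A_i$ in $[a,b)$, where $b$ is the first zero of $\nu_i$ beyond $a$, or $b=\infty$ if there is none. By (2),

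$$-(\nu_ig^2\phi)'=\big[-(\nu_i'-z\nu_i)g^2-2\nu_igg'\big]\phi\le\big[g^2-\nu_i^2g^2-2\nu_igg'\big]\phi\le(g^2+g'^2)\phi .$$

The function $\nu_ig^2\phi$ vanishes at $b$, either because $\nu_i(b)=0$ or because $g$ has compact support. Thus

$$\nu_i(a)g(a)^2\phi(a)\le\int_a^b(g^2+g'^2)\phi\,dz .$$

Multiplying by $\beta_i\phi_{q-1}(\eta)$ and integrating over $\eta$ proves (8).

*Step 2: comparing the crossing points.* Fix $y\in A$. By (6) and the monotonicity of each $\Psi_k$,

$$S(y-\rho_{ij}t_is_j)=\sum_k\Psi_k(z_k-\rho_{ij}\rho_{jk}t_i)\ge\sum_k\Psi_k(z_k-\rho_{ik}t_i)=v .$$

The function $t\mapsto S(y-ts_j)$ is strictly decreasing and equals $v$ at $t_j$. Hence

$$0\le\rho_{ij}t_i\le t_j\qquad\text{for all } i,j. \tag{9}$$

Let $J=\{i:y\in A_i\}$ and $a_j=\psi_j(z_j-t_j)$. For $j\in J$, the function $\psi_j$ is increasing on $[z_j-t_j,z_j]$. By (9), this interval contains $z_j-\rho_{ij}t_i$, so $\psi_j(z_j-\rho_{ij}t_i)\ge a_j$. Dropping the terms with $j\notin J$ from the denominator of $\beta_i$, we obtain

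$$\beta_i(y)\le\frac{a_i}{\sum_{j\in J}\rho_{ij}a_j}\qquad(i\in J).$$

*Step 3: summation.* Apply Proposition 4 to $\zeta(y)$ and to each row of $D\zeta(y)$. This gives

$$\sum_{i\in J}\beta_i\zeta_i^2\le|\zeta|^2,\qquad \sum_{i\in J}\beta_i\big(s_i^t(D\zeta)s_i\big)^2\le\sum_{i\in J}\beta_i|(D\zeta)s_i|^2\le\|D\zeta\|^2 .$$

Summing (8) over $i$ and using (1) proves (7). □

**THEOREM 1.** *Let $\mathbf X$ be a NORTA vector with log-concave marginals whose normal correlations satisfy (6). For every nonzero $c\ge0$, both $\Pr\{c^t\mathbf X\ge v\}$ and $\Pr\{c^t\mathbf X\le v\}$ are log-concave functions of $v\in\mathbb R$.*

PROOF. Suppose first that the marginals are as in Proposition 5. For $\varepsilon>0$, let $w(r)=(1+e^{-r/\varepsilon})^{-1}$. It satisfies the hypotheses of Proposition 3, and $w'=-W'w>0$.

Write (7) at level $r$, multiply by $w'(r-v)$, and integrate over $r\in\mathbb R$. The coarea formula on the left and Fubini's theorem on the right give

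$$\int w'(S-v)\,\zeta^t(\nabla^2S)\zeta\ \phi_q\,dy\le\int w(S-v)\big(|\zeta|^2+\|D\zeta\|^2\big)\phi_q\,dy .$$

This is (4). Hence $v\mapsto\mathrm E\,w(S-v)$ is log-concave. Since $S$ has no atoms, this function converges pointwise to $P$ as $\varepsilon\downarrow0$. Pointwise limits preserve log-concavity.

For general log-concave marginals, convolve each one with a centered normal law of variance $\delta$. The new densities are log-concave, positive, and $C^\infty$. As $\delta\downarrow0$, their quantile functions converge pointwise to the continuous functions $F_i^{-1}$. The NORTA sums built from the same $\mathbf Z$ therefore converge almost surely to $S$. Their tail probabilities converge to $P$, again because $S$ has no atoms.

The lower tail follows by applying this result to $-\mathbf X$, which is a NORTA vector with log-concave marginals and the same normal correlations. □

The marginals in Theorem 1 need not be alike, smooth, or unbounded. Uniform, triangular, Laplace, and truncated normal laws are allowed, as are gamma, Weibull, and beta laws with shape parameters at least one. By Proposition 1(i), nonnegativity of the correlations is necessary in every dimension $q\ge2$ if the conclusion is to hold for all marginals and coefficients. For $q=2$, nonnegativity is all that (6) requires.

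## 4. Densities Under General Nonnegative Correlations

A restriction on the marginals lets us drop the second half of (6) and strengthen the conclusion.

**THEOREM 2.** *Let $\mathbf X$ be a NORTA vector with smooth log-concave marginals and $\rho_{ij}\ge0$ for all $i,j$. Suppose that*

$$\rho_{ij}\,\nu_i(a)\,\nu_j(b)\le1\qquad\text{for all } i\ne j\text{ and all } a,b\in\mathbb R. \tag{10}$$

*Then $c^t\mathbf X$ has a log-concave density for every nonzero $c\ge0$.*

PROOF. We verify (4) for every $w$ allowed in Proposition 3. Given $\zeta$, define

$$u_i=\zeta_i/m_i,\qquad k_{ij}=\rho_{ij}\psi_i\psi_j\ge0,\qquad Y=\sum_i\frac{\psi_i'\zeta_i^2}{m_i}\,s_i .$$

By (1), $Y^t\nabla S=\zeta^t(\nabla^2S)\zeta$. Since $Y$ has compact support, integration by parts gives

$$\mathrm E_\mu\big[W'\,\zeta^t(\nabla^2S)\zeta\big]=\mathrm E_\mu[\operatorname{div}Y-y^tY].$$

It therefore suffices to show that

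$$K:=|\zeta|^2+\|D\zeta\|^2+\operatorname{div}Y-y^tY$$

is nonnegative at every point. The derivative of $m_i$ in the direction $s_i$ is $\sum_j\rho_{ij}^2\psi_j'$, so

$$\operatorname{div}Y-y^tY=\sum_i(\psi_i''-z_i\psi_i')m_iu_i^2+2\sum_i\psi_i'u_i\,s_i^t(D\zeta)s_i-\sum_{i,j}k_{ij}\rho_{ij}\nu_i\nu_ju_i^2 .$$

We use three bounds. First, (2) gives $\psi_i''-z_i\psi_i'\ge\psi_i(2\nu_i^2-1)$, and $\psi_im_i=\sum_jk_{ij}$. Hence

$$\sum_i(\psi_i''-z_i\psi_i')m_iu_i^2\ge\sum_{i,j}k_{ij}(2\nu_i^2-1)u_i^2 .$$

Second, expanding $\|D\zeta+\sum_i\psi_i'u_is_is_i^t\|^2\ge0$ gives

$$\|D\zeta\|^2+2\sum_i\psi_i'u_i\,s_i^t(D\zeta)s_i\ge-\sum_{i,j}k_{ij}\rho_{ij}\nu_i\nu_ju_iu_j .$$

Third, expanding $|\zeta-\sum_i\psi_iu_is_i|^2\ge0$ gives

$$|\zeta|^2\ge\sum_{i,j}k_{ij}(2u_i^2-u_iu_j).$$

Combining these and symmetrizing in $i$ and $j$, we find

$$K\ge\sum_{i,j}k_{ij}\Big[\tfrac12(1-\rho_{ij}\nu_i\nu_j)(u_i-u_j)^2+\big(\nu_i^2u_i^2+\nu_j^2u_j^2-2\rho_{ij}\nu_i\nu_ju_iu_j\big)\Big].$$

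The first term in the bracket vanishes for $i=j$ and is nonnegative for $i\ne j$ by (10). The second is nonnegative because $0\le\rho_{ij}\le1$. This proves (4).

Now take $w$ to be the logistic density with scale $\varepsilon$. Then $G$ is the density of $S$ plus independent logistic noise, and it is log-concave by Proposition 3. A nondegenerate weak limit of log-concave laws on the line has a log-concave density (Dharmadhikari and Joag-Dev 1988, Chapter 2). Letting $\varepsilon\downarrow0$ completes the proof. □

Condition (10) is empty for independent components. It holds for every nonnegative correlation matrix if $|\nu_i|\le1$ for all $i$, and there is a simple test for this.

A log-concave marginal is IFR, so $(\ln f)'\ge-f/(1-F)$. By (3), this reads $\nu(z)\le H(z)-z$. Reflection gives $-\nu(-z)\le H(z)-z$. The function $H$ is convex with $H'<1$ (Sampford 1953), so $H(z)-z\le\sqrt{2/\pi}$ for $z\ge0$. Consequently, $|\nu|\le\sqrt{2/\pi}<1$ for every smooth log-concave marginal whose map $\Psi$ is concave on $(-\infty,0]$ and convex on $[0,\infty)$.

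The normal law passes this test. So does the logistic law, for which $\psi(z)=H(z)+H(-z)$ is even and convex.

## 5. Implications for Rejection Sampling

### 5.1. Bounds at Finite Thresholds

The bounds below are standard consequences of the IFR property. Theorems 1 and 2 make them available for dependent NORTA sums.

**COROLLARY 1.** *Assume the hypotheses of Theorem 1 or Theorem 2. Let $0<P(v)<1$ and $L=\ln(1/P(v))$.*

(i) *For $\Delta>0$, the probability $P(v+\Delta)/P(v)$ that a sample from $\mathbf X\mid\{S\ge v\}$ remains feasible at level $v+\Delta$ is nonincreasing in $v$. For $v_0<v<v_1$,*

$$P(v_1)\le P(v)\,\big(P(v)/P(v_0)\big)^{(v_1-v)/(v-v_0)} .$$

(ii) *If $P(v')=P(v)/e$, then $\mathrm E[S\mid S\ge v]\le v'$.*

(iii) *If $L\ge1$, there is a $\theta\ge0$ with the following property. Propose from the law of $\mathbf X$ reweighted in proportion to $e^{\theta S}$, and accept with probability $e^{-\theta(S-v)}I\{S\ge v\}$. The output has the law of $\mathbf X\mid\{S\ge v\}$, and the acceptance probability is at least $1/(eL)$.*

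PROOF. Part (i) restates the concavity of $\ln P$.

The function $-\ln P$ is continuous, convex, and strictly increasing on $\{0<P<1\}$. Its inverse $g$ on $(0,\infty)$ is concave and strictly increasing, with $g(L)=v$. Moreover, $S=g(T)$, where $T=-\ln P(S)$ is exponential with mean one. Jensen's inequality gives

$$\mathrm E[g(T)\mid T\ge L]\le g(L+1)=v',$$

which is (ii).

For (iii), let $\kappa>0$ be a supergradient of $g$ at $L$, so that $S-v\le\kappa(T-L)$. With $\theta=(1-1/L)/\kappa$,

$$\mathrm E\,e^{\theta(S-v)}\le\mathrm E\,e^{(1-1/L)(T-L)}=Le^{1-L}.$$

The acceptance step cancels the tilt on $\{S\ge v\}$, so the output has the stated law. The acceptance probability is $P(v)/\mathrm E\,e^{\theta(S-v)}\ge1/(eL)$. □

Part (i) bounds an arbitrarily rare probability by two probabilities that may be large enough to estimate directly. The constant in (iii) cannot be improved, since the optimal tilt of a single exponential variable attains it. Part (iii) concerns the acceptance probability only; it does not provide a way to draw the tilted proposal.

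### 5.2. Illustration

Consider the example of Ghosh and Pasupathy (2012, §5.2): two exponentials with mean one, constrained by $X_1+X_2\ge\lambda$. Let their normal correlation be $\rho\in[0,1]$. At $\rho=0$, the naïve acceptance probability is $(1+\lambda)e^{-\lambda}$, which is visibly log-concave. Theorem 1 shows that it remains log-concave for every such $\rho$.

This turns an asymptotic rate into a bound at every threshold. Let $z^*=\Psi^{-1}(\lambda/2)$, so that $z^{*2}/\lambda\to1$ as $\lambda\to\infty$. Since $\Psi=-\ln\bar\Phi$ is convex and increasing,

$$P(\lambda)\ge\Pr\{Z_1+Z_2\ge2z^*\}=\bar\Phi\big(z^*\sqrt{2/(1+\rho)}\big).$$

Hence $\limsup_{\lambda\to\infty}\lambda^{-1}\ln(1/P(\lambda))\le1/(1+\rho)$. No chord of a convex function is steeper than its slope at infinity, so

$$\frac{P(\lambda+\Delta)}{P(\lambda)}\ge e^{-\Delta/(1+\rho)}\qquad\text{for all }\lambda,\Delta\ge0 .$$

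However rare the event, at least a fraction $1/e$ of the variates generated at level $\lambda$ can be expected to remain usable at level $\lambda+1+\rho$.

## 6. Concluding Remarks

Positive normal correlation can destroy the log-concavity of a joint density and of its orthant probabilities. Under the path-product condition, it does not destroy the log-concavity of the two tails of a nonnegatively weighted sum of log-concave components. In the bivariate setting of C-NORTA, the sign of the correlation alone decides whether this holds for all log-concave marginals and all nonnegative coefficients.

Three questions remain open.

(i) For $q\ge3$, we do not know whether nonnegative correlations suffice in Theorem 1. The inequality $\rho_{ik}\ge\rho_{ij}\rho_{jk}$ is used only to obtain (9), and Theorem 2 shows that it can be dropped for some marginals.

(ii) We do not know whether the density of the sum is log-concave without (10), even for $q=2$.

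(iii) Under independence, IFR marginals already give an IFR sum. Our proof uses log-concavity of the densities, through (2), and does not cover all IFR marginals.
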